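\documentclass[a4paper]{lipics-v2021}
\nolinenumbers
\hideLIPIcs

\title{Tight Bounds for Shortest Temporal Exploration on Thin Grids and Graphs of Bounded Pathwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal graph is a sequence of $L$ graphs on the same $n$ vertices, and it is constantly connected if all of them are connected. The Shortest Temporal Exploration Problem (STEXP) asks for a journey that visits every vertex and traverses as few edges as possible. Balev, Sanlaville and Toullalan conjectured that $O(n)$ edges and $O(n^2)$ time steps suffice in every constantly connected temporal graph.
We show that this fails even when the underlying graph is a grid with five rows, or has pathwidth three and maximum degree three.
More generally, for fixed $w\geq 2$ and $\varepsilon>0$, constantly connected temporal graphs whose underlying graph has pathwidth at most $w$ can require $\Omega(n\log n)$ edges for lifetimes up to $n^{w-\varepsilon}$.
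We also prove that, for fixed $w$, all such temporal graphs can be explored in $O(n\log n)$ time steps, provided that the lifetime is that long. Hence the lower bound is tight. The best previous bound on the exploration time for bounded pathwidth was $O(n\log^3 n)$.
\end{abstract}

\section{Introduction}

When the links of a network come and go, a traveller can often save distance by waiting for a better connection. Such a network is modelled by a \emph{temporal graph}, a sequence $(G_1,\dots,G_L)$ of \emph{snapshots} on a common set of $n$ vertices. Their union is the \emph{underlying graph}. In the exploration problem of Michail and Spirakis~\cite{MS}, an agent that knows the whole sequence must visit every vertex, crossing at most one edge per time step. All the results in this introduction assume that every snapshot is connected.

The most studied objective is the arrival time, which defines the Earliest Temporal Exploration Problem (ETEXP). Its worst case is $\Theta(n^2)$~\cite{MS,EHK}. For underlying graphs that are planar or have bounded treewidth, a series of improvements~\cite{EHK,AGMZ,BGMRS,AS} led to the bound $O(n\log^3 n)$ of Meintrup~\cite{M}, which holds whenever the underlying graph has $O(n)$ edges. Some planar instances need $\Omega(n\log n)$ time steps~\cite{EHK,AGMZ}, and Carnevale~\cite{C} gave stronger lower bounds in terms of the maximum degree.

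Balev, Sanlaville and Toullalan~\cite{BST} introduced the STEXP, in which waiting is free and only the traversed edges are counted. They proved that $O(n^{1.5})$ edges suffice if $L\geq 12n^{3.5}+4n$, and obtained linear bounds for cycles and for snapshots of bounded diameter. They conjectured that $O(n)$ edges and $O(n^2)$ time steps are always enough. Ilcinkas, Morawietz and Toullalan~\cite{IMT} later studied sufficient conditions for journeys with few edges. Lower bounds for the ETEXP do not decide the conjecture, since an instance that is hard for a short time may become easy for a patient agent. Table~\ref{tab} compares the relevant bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{STEXP: underlying graph} & \textbf{Lifetime} & \textbf{Edges} & \textbf{Reference}\\ \hline
Arbitrary & $L\geq 12n^{3.5}+4n$ & $O(n^{1.5})$ & \cite{BST}\\ \hline
Cycle & $L\geq 2n-2$ & $\lfloor\frac32(n-1)\rfloor$ & \cite{BST}\\ \hline
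Pathwidth $\leq w$, with $w\geq 3$ & $n^2\leq L\leq n^{w-\varepsilon}$ & $\Theta(n\log n)$ & this paper\\ \hline
Grid with $k\geq 5$ rows & $n^2\leq L\leq n^{\lceil k/2\rceil-\varepsilon}$ & $\Theta(n\log n)$ & this paper\\ \hline\hline
\textbf{ETEXP: underlying graph} & \textbf{Lower bound} & \textbf{Upper bound} & \textbf{Reference}\\ \hline
Planar & $\Omega(n\log n)$ & $O(n\log^3 n)$ & \cite{EHK}, \cite{M}\\ \hline
Bounded treewidth & & $O(n\log^3 n)$ & \cite{M}\\ \hline
Grid with $2$ rows & & $O(n\log^3 n)$ & \cite{EHK}\\ \hline
Pathwidth $\leq w$, with $w\geq 2$ & $\Omega(n\log n)$ & $O(n\log n)$ & this paper\\ \hline
\end{tabular}
\caption{Worst-case bounds for constantly connected temporal graphs, with $w$, $k$ and $\varepsilon>0$ fixed.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Our contributions}\medskip

We determine how far the linear bound for cycles is from holding on other narrow graphs. Definitions are given in Section~\ref{sec:prelim}.

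Section~\ref{sec:lower} constructs, for fixed $w\geq2$ and $n\leq L\leq n^w$, temporal graphs in which every exploration traverses $\Omega(n(1+\log(n^w/L)))$ edges. The underlying graph can be chosen to have pathwidth at most $w$, or to be a grid with $2w-1$ rows. The first three values of $w$ each limit a possible improvement of~\cite{BST}.
\begin{itemize}
\item With $w=2$: a lifetime $o(n^2)$ cannot guarantee $O(n)$ edges on pathwidth two.
\item With $w=3$: the conjecture is false, even on a grid with five rows.
\item With $w=4$: at the lifetime $12n^{3.5}+4n$, the bound $O(n^{1.5})$ cannot be improved to $o(n\log n)$, even on a grid with seven rows.
\end{itemize}

Section~\ref{sec:upper} proves that $O(n\log n)$ time steps suffice for every fixed pathwidth. This makes the bound $\Omega(n\log n)$ tight, and removes a factor $\log^2 n$ from the bounds of~\cite{EHK,M} in this class. Thus, on pathwidth $w$, raising the lifetime from order $n\log n$ to $n^{w-\varepsilon}$ saves only a constant factor in the worst-case number of edges.

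The idea of redistributing vertices among long paths between phases, so that one of them is always missed, comes from the ETEXP lower bound of Erlebach, Hoffmann and Kammer~\cite{EHK}. It also underlies Carnevale's evasive assignments~\cite{C}. Those constructions have logarithmically many phases. Ours must resist an agent that chooses among polynomially many, and it does so by nesting $w-1$ time scales. In the upper bound, repeatedly visiting a fraction of the remaining vertices is also an idea from~\cite{EHK}. The new step is to visit a constant fraction in linear time.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the binary logarithm. Hidden constants may depend on the parameters that a statement declares fixed.

\begin{definition}[Temporal graph]
A temporal graph $\mathcal G$ of lifetime $L$ is a sequence $(G_1,\dots,G_L)$ of undirected graphs on one vertex set $V$. It is \emph{constantly connected} if every $G_t$ is connected. A \emph{window} is a set of consecutive time steps.
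\end{definition}

\begin{definition}[Journey and exploration]
A journey in the window $[a,a']$ is a sequence of vertices $(v_{a-1},\dots,v_{a'})$ such that, for each $t\in[a,a']$, either $v_t=v_{t-1}$ or $v_{t-1}v_t$ is an edge of $G_t$. We say that $v_{a-1}$ \emph{reaches} $v_{a'}$ in this window. The \emph{length} of the journey is the number of steps with $v_t\neq v_{t-1}$. An \emph{exploration} from $s$ is a journey with $v_0=s$ that visits every vertex.
\end{definition}

\begin{definition}[Path decomposition]
A path decomposition of $\mathcal G$ is a sequence $(B_1,\dots,B_M)$ of possibly empty vertex sets, called \emph{bags}, such that every edge of the underlying graph lies in a bag and the bags containing any given vertex form a nonempty interval. The \emph{pathwidth} of $\mathcal G$ is the least $w$ for which all bags can have size at most $w+1$.
\end{definition}

The pathwidth is attained by a decomposition with at most $n$ bags, all nonempty. For an interval $I$ of indices, let $V_I=\bigcup_{j\in I}B_j$. The bags indexed by $I$ form a path decomposition of the temporal graph induced on $V_I$. Since each bag separates the bags before it from those after it, we have two standard facts about paths of the underlying graph.
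\begin{description}
\item[(P1)] A path from $V_{[i,i']}$ to $B_1\cup B_M$ has an initial part that stays in $V_{[i,i']}$ and ends in $B_i\cup B_{i'}$.
\item[(P2)] A path from $B_h$ to $B_{h'}$ meets every bag between them. If $h\leq i\leq i'\leq h'$, it contains a path from $B_i$ to $B_{i'}$ that stays in $V_{[i,i']}$.
\end{description}

\begin{lemma}[Reachability, after \cite{MS,EHK}]\label{lem:reach}
Consider a temporal graph with at most $\nu$ vertices and a window of $\nu$ steps in which every snapshot has a path from a set $A$ to a set $A'$. Then some vertex of $A$ reaches some vertex of $A'$ in this window.
\end{lemma}

Indeed, the set of vertices reached from $A$ grows at every step until it meets $A'$.

\section{Lower bounds for the STEXP}\label{sec:lower}

Our examples consist of $w$ long lanes, numbered from $0$ to $w-1$ and joined at one end. There are also $m$ special vertices, the \emph{sites}, which move between the lanes. The agent can change lanes in two ways. It can walk to the common end, which is expensive, or wait for the vertex under it to change lanes, which is slow. Exchanges between lane $j$ and the lower lanes become rarer as $j$ grows. They are timed so that lane $j$ is reshuffled before the agent can finish a cheap exploration of the lower lanes. We first describe this mechanism independently of the underlying graph.

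\begin{definition}[Phases and tables]
Let $w,m,d\geq2$ be integers, and consider $md^{w-1}$ time steps. For $1\leq j\leq w-1$, partition them into windows of $md^{j-1}$ steps, called \emph{phases of level $j$}. A phase of level $j+1$ is the \emph{parent} of the $d$ phases of level $j$ that it contains.

A \emph{table} $\beta$ assigns a bit $\beta(x,P)$ to each $x\in[1,m]$ and each phase $P$. The \emph{state} $\sigma_t(x)$ is the largest level of a phase $P\ni t$ with $\beta(x,P)=1$, or $0$ if there is none.
\end{definition}

The bits of level at least $j$ do not change during a phase of level $j$. Hence:
\begin{description}
\item[(S)] During a phase of level $j$, either $\sigma_t(x)$ is constant or it stays below $j$.
\end{description}

\begin{definition}[Realisation]
A temporal graph of lifetime $md^{w-1}$ \emph{realises} $\beta$ if there are a vertex set $H$ (the hub), sites $z_1,\dots,z_m$, a map $\pi:V\to[1,m]$ with $\pi(z_x)=x$, and colourings $c_t:V\to[0,w-1]$ such that:
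\begin{description}
\item[(R1)] In the underlying graph, $\pi$ changes by at most $1$ along each edge, and every site is at distance more than $m$ from $H$.
\item[(R2)] Every edge of $G_t$ with no end in $H$ has both ends of the same colour under $c_t$.
\item[(R3)] $c_t(z_x)=\sigma_t(x)$ for all $t$ and $x$.
\item[(R4)] The set of vertices of colour $j$ is constant during each phase of level $j$.
\end{description}
\end{definition}

A short journey touches both the hub and a site in only a few phases. This gives it a description much smaller than the number of sites, and a random table then defeats all short journeys at once.

\begin{lemma}\label{lem:table}
For all integers $w,m,d\geq2$ there is a table $\beta$ such that, in every temporal graph that realises $\beta$, every journey visiting all the sites has length at least $\frac{m}{16w}\log\frac md$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:table}.
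\end{proof}

\subsection{The case of bounded pathwidth}

\begin{theorem}\label{thm:pw}
Fix $w\geq2$. For all sufficiently large $n$ and all $L$ with $n\leq L\leq n^w$, there is a constantly connected temporal graph with $n$ vertices and lifetime $L$ in which every exploration, from any vertex, has length
\[
\Omega\left(n\left(1+\log\frac{n^w}{L}\right)\right).
\]
Its snapshots are trees, and its underlying graph has pathwidth at most $w$ and maximum degree at most $\max(3,w)$.
\end{theorem}
\begin{proof}
Let $m=\lfloor (n-1)/(2w+1)\rfloor$ and $d=\lceil (L/m)^{1/(w-1)}\rceil\geq2$, so that $md^{w-1}\geq L$. Take the table of Lemma~\ref{lem:table}.

Every snapshot contains a vertex $s$ and $w$ paths $s,u_{i,1},\dots,u_{i,2m}$, for $0\leq i<w$, that share only $s$. At step $t$, the site $z_x$ is a leaf attached to $u_{\sigma_t(x),m+x}$. The at most $2w$ remaining vertices extend path $0$ at its far end. Every snapshot is a tree, and the degree bound is clear.

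Let $H=\{s\}$. Give colour $i$ to path $i$, colour $0$ to $s$, and colour $\sigma_t(x)$ to $z_x$. Put $\pi(s)=1$, $\pi(u_{i,y})=\max(1,y-m)$, and $\pi=m$ on the extension. Conditions (R1)--(R3) are immediate, and (R4) follows from (S).

For the pathwidth, let $U_y=\{u_{0,y},\dots,u_{w-1,y}\}$ and start with the bag $U_1\cup\{s\}$. Pass from $U_y$ to $U_{y+1}$ by adding $u_{i,y+1}$ and then removing $u_{i,y}$, for one $i$ at a time. On arriving at $U_{m+x}$, insert the bag $U_{m+x}\cup\{z_x\}$. Finish with the edges of the extension. All bags have size at most $w+1$.

Keep the first $L$ snapshots. Since $d\leq2(L/m)^{1/(w-1)}$ and $m=\Theta(n)$,
\[
\log\frac md\geq\frac1{w-1}\log\frac{n^w}{L}-O(1).
\]
The theorem follows from Lemma~\ref{lem:table} and the trivial lower bound $n-1$.
\end{proof}

Take $w=3$ and $L=\lfloor n^{2.5}\rfloor$. Explorations exist by Lemma~\ref{lem:reach}, and all of them have length $\Omega(n\log n)$. This disproves the conjecture of~\cite{BST}.

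\subsection{The case of a grid as the underlying graph}

For $w\geq3$, the previous construction need not be planar, because a site can be adjacent to three lanes. In a grid we keep each site in place and bend the lanes around it.

\begin{theorem}\label{thm:grid}
Fix $k\geq3$ and let $w=\lceil k/2\rceil$. Let $\ell$ be sufficiently large, $n=k\ell$ and $n\leq L\leq n^w$. There are a constantly connected temporal graph of lifetime $L$, whose underlying graph is the $k\times\ell$ grid, and a vertex $s$ such that every exploration from $s$ has length $\Omega(n(1+\log(n^w/L)))$.
\end{theorem}
\begin{proof}
Let $m=\lfloor(\ell-1)/(2w+1)\rfloor$, and choose $d$ and $\beta$ as in the previous proof. Number the rows and columns from $0$, and first suppose that $k=2w-1$.

The site $z_x$ is the vertex in row $w-1$ and column $g_x=m+2wx$. The hub is column $0$. For a column $g$, let $x$ minimise $|g-g_x|$, taking the smaller $x$ in a tie. Set $\pi=x$ on this column, and define its \emph{type} at step $t$ as
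\[
\tau_t(g)=\max\bigl(0,\ \sigma_t(x)-|g-g_x|\bigr).
\]
Adjacent columns with different values of $\pi$ both have type $0$. Hence the types of adjacent columns always differ by at most $1$. In a column of type $\tau$, colour $j$ occupies the rows
\[
\{j\}\ \text{ if } j<\tau,\qquad [j,j+w-1]\ \text{ if } j=\tau,\qquad \{j+w-1\}\ \text{ if } j>\tau .
\]
For example, with $w=3$, these are the colours around a site (in bold) in states $0$, $1$ and $2$:
\[
\begin{matrix}0&0&0&0&0\\0&0&0&0&0\\0&0&\mathbf0&0&0\\1&1&1&1&1\\2&2&2&2&2\end{matrix}
\qquad\qquad
\begin{matrix}0&0&0&0&0\\0&0&1&0&0\\0&0&\mathbf1&0&0\\1&1&1&1&1\\2&2&2&2&2\end{matrix}
\qquad\qquad
\begin{matrix}0&0&0&0&0\\0&1&1&1&0\\0&1&\mathbf2&1&0\\1&1&2&1&1\\2&2&2&2&2\end{matrix}
\]
The snapshot $G_t$ consists of the edges of column $0$ and of all grid edges whose ends have the same colour.

We check that $G_t$ is connected. In each column, each colour occupies a nonempty interval of rows. In two columns of types $\tau$ and $\tau+1$, a colour $j\leq\tau$ occurs in row $j$ of both, and a colour $j>\tau$ occurs in row $j+w-1$ of both. So every colour class is connected and meets column $0$.

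Conditions (R1)--(R3) hold by construction. By (S), during a phase of level $j$ the type of a column is either constant or always below $j$. In both cases its rows of colour $j$ do not change, which proves (R4).

If $k=2w$, give colour $w-1$ to the extra row. Row $2w-2$ always has that colour, so the argument is unchanged.

Finally, keep the first $L-1$ snapshots and put the full grid before them, so that the underlying graph is the whole grid. Choose $s$ in column $0$. After its first step, an exploration from $s$ is a journey of the construction that visits all the sites. We conclude as in Theorem~\ref{thm:pw}.
\end{proof}

\subsection{The case of snapshots of small diameter}

For snapshots of diameter at most $\Delta$, fewer than $\Delta n$ edges suffice if $L\geq\Delta n^2$~\cite{BST}. No polynomial lifetime removes the dependence on $\Delta$, even when $\Delta$ is a small power of $n$.

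\begin{corollary}
Fix $0<\delta\leq1$ and $c\geq2$. For all sufficiently large $n$ there is a temporal graph with $n$ vertices, lifetime $\lceil n^c\rceil$, pathwidth $O(1)$ and connected snapshots of diameter at most $n^\delta$, in which every exploration has length $\Omega(n\log n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:pw} with a fixed $w>c/\delta$ and $n'=\lfloor n^\delta/2\rfloor$ vertices. Glue $\lfloor(n-1)/(n'-1)\rfloor$ copies at $s$, and attach the remaining vertices to $s$ as leaves. The diameter is at most $2n'$ and the pathwidth is at most $w+1$. The moves of an exploration inside one copy form an exploration of that copy, so each copy costs $\Omega(n'\log n)$ edges.
\end{proof}

\section{The matching upper bound for bounded pathwidth}\label{sec:upper}

We show that a constant fraction of any vertex set can be visited in linear time. The proof is an induction on the bag size, and its lemmas are proved in the appendix. The induction deletes vertices, so it needs a hypothesis weaker than connectivity. The one below is close to the $S$-connectivity of Adamson and Spirakis~\cite{AS}, but it constrains only the vertices to be visited.

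\begin{definition}[$b$-instance]
A $b$-instance consists of a temporal graph, not necessarily constantly connected, a path decomposition $(B_1,\dots,B_M)$ with bags of size at most $b$, and a nonempty set $X$ of \emph{targets}. In every snapshot, every target must be joined by a path to $B_1\cup B_M$.

For an integer $C\geq1$ and $0<\gamma\leq1$, let $\mathcal P(b,C,\gamma)$ be the following statement: every $b$-instance of lifetime at least $CM$ has a journey, with a freely chosen first vertex, that visits at least $\gamma|X|$ targets.
\end{definition}

Suppose that the set of vertices reached from a target meets every bag of an interval but contains none of them. Then both this set and its complement have smaller bags on that interval, and induction applies. This gives the following dichotomy.

\begin{lemma}\label{lem:dich}
Let $b\geq2$ and assume $\mathcal P(b-1,C,\gamma)$. In a $b$-instance, let $x\in B_h$ be a target, let $i\leq h\leq i'$, and let $J$ be a window of at least $(2C+3)\,b\,(i'-i+1)$ steps. At least one of the following holds.
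\begin{description}
\item[(a)] There are bags $B,B'$ among $B_i,\dots,B_{i'}$ such that, in $J$, the target $x$ reaches every vertex of $B$ and every vertex of $B'$ reaches $x$.
\item[(b)] For one of the intervals $I=[i,h]$ and $I=[h,i']$, and for every nonempty $Y\subseteq X\cap V_I$, some journey in $J$ visits at least $\gamma|Y|/2$ vertices of $Y$.
\end{description}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dich}.
\end{proof}

For each target we will take the largest scale at which (a) fails. At that scale, (b) gives a local journey that visits many targets. At the next scale, (a) lets the agent enter and leave this journey through whole bags. The scales vary between targets, so we must select local journeys that are far apart. We do this with a variant of the Vitali covering argument.

\begin{lemma}\label{lem:select}
Let $D\geq1$ and let $Z\subseteq[1,N]$ be a set of at least $N/12$ integers. Suppose that each $x\in Z$ has a scale $r(x)\in\{1,3,9,\dots\}$ with $r(x)\leq N$, and an interval $I_x$ equal to $[x,x+r(x)-1]$ or $[x-r(x)+1,x]$. Then there are $S\subseteq Z$ and disjoint nonempty sets $Y_x\subseteq Z\cap I_x$, for $x\in S$, such that:
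\begin{enumerate}
\item $r(y)\leq r(x)$ for all $y\in Y_x$;
\item $|x-x'|\geq D\max(r(x),r(x'))$ for distinct $x,x'\in S$;
\item $\sum_{x\in S}|Y_x|\geq N/(40000D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:select}.
\end{proof}

Joining the selected journeys from left to right completes the induction.

\begin{lemma}\label{lem:frac}
For every $b\geq1$ there are $C_b$ and $\gamma_b>0$ such that $\mathcal P(b,C_b,\gamma_b)$ holds.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:frac}.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $w$ there is a constant $A_w$ with the following property. Every constantly connected temporal graph with $n\geq2$ vertices, pathwidth at most $w$ and lifetime at least $A_w n\log n$ can be explored from any vertex within $A_w n\log n$ time steps.
\end{theorem}
\begin{proof}
Let $b=w+1$, and take a decomposition with at most $n$ nonempty bags of size at most $b$. Divide time into stages of $n+C_bn$ steps, and let $X$ be the set of vertices not yet visited when a stage begins. Since the snapshots are connected, the last $C_bn$ steps of the stage form a $b$-instance with targets $X$. Lemma~\ref{lem:frac} gives a journey in these steps that visits at least $\gamma_b|X|$ targets. By Lemma~\ref{lem:reach}, the agent can reach its first vertex during the first $n$ steps of the stage.

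After $j$ stages, at most $(1-\gamma_b)^jn$ vertices remain unvisited. This is less than $1$ once $j>(\ln n)/\gamma_b$.
\end{proof}

A journey traverses at most one edge per step, and a grid with $k$ rows has pathwidth at most $k$. Theorems~\ref{thm:pw}, \ref{thm:grid} and~\ref{thm:upper} therefore give the following.

\begin{corollary}
Fix $w\geq2$, $k\geq3$ and $0<\varepsilon<1$. Over constantly connected temporal graphs with $n$ vertices and lifetime $L$, the worst-case length of a shortest exploration and the worst-case arrival time of an earliest exploration are both $\Theta(n\log n)$ in each of these cases:
\begin{itemize}
\item the pathwidth is at most $w$, and $A_wn\log n\leq L\leq n^{w-\varepsilon}$;
\item the underlying graph is the grid with $k$ rows, and $A_kn\log n\leq L\leq n^{\lceil k/2\rceil-\varepsilon}$.
\end{itemize}
\end{corollary}

\section{Conclusion}

For constantly connected temporal graphs with quadratic lifetime, the worst-case length of a shortest exploration is $\Theta(n\log n)$ for every fixed pathwidth bound $w\geq3$, and for grids with any fixed number $k\geq5$ of rows. A larger polynomial lifetime does not restore the conjecture of~\cite{BST}: one more unit of pathwidth, or two more rows, makes the lower bound last about $n$ times longer.

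Our tables are obtained probabilistically, and we have not optimised the dependence of the constants on $w$. We do not know whether Theorem~\ref{thm:upper} extends to bounded treewidth. Finally, we conjecture that the exponent in Theorem~\ref{thm:pw} is the true threshold: for fixed pathwidth $w\geq2$, a lifetime of order $n^w$ should guarantee an exploration with $O(n)$ edges. For $w=2$ this is the conjecture of~\cite{BST} restricted to pathwidth two, which our results leave open.

\appendix
\section{Proof of lemmas}

\subsection{Lemma \ref{lem:table}}\label{app:table}
\begin{proof}
Put $\kappa=m/d$. If $\kappa<\max(2^{16},2^{4w})$, the claimed bound is at most $m/2\leq m-1$, and any table works. Otherwise let
\[
p=\left\lfloor\frac{\log\kappa}{4w}\right\rfloor\geq\frac{\log\kappa}{8w},\qquad q=wpd\leq pm .
\]
We find a table for which every journey of length at most $pm$ misses a site. By adding waiting steps, we may assume that journeys span the whole lifetime.

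\medskip\noindent\emph{The trace of a journey.}
Consider a journey $(v_t)$ of length at most $pm$ in a realisation of some table. For a phase $P=[a,a']$, let $V(P)=\{v_{a-1},\dots,v_{a'}\}$. Call $P$ \emph{mixed} if $V(P)$ contains both a site and a vertex of $H$. By (R1), more than $m$ edges are traversed in a mixed phase. So no phase of level $1$ is mixed, and each level has at most $p$ mixed phases. The parent of a mixed phase is mixed.

A \emph{leaf} is an unmixed phase that has level $w-1$ or has a mixed parent. The leaves partition the lifetime, and there are at most $d+(w-2)pd\leq q$ of them. For a leaf $P=[a,a']$ of level $j$, let $U_P$ be the set of vertices of colour $j$ during $P$, which is well defined by (R4). Put
\[
I(P)=\pi(V(P)),\qquad e(P)=\begin{cases}0&\text{if }v_{a-1}\in U_P,\\1&\text{otherwise.}\end{cases}
\]
By (R1), each $I(P)$ is an interval, and $\sum_P(|I(P)|-1)\leq pm$. The \emph{trace} of the journey consists of its set of mixed phases and of the pairs $(I(P),e(P))$ for all leaves $P$.

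Say that a table $\beta$ \emph{hides} $x$ from a trace if $\beta(x,P)=0$ for every mixed phase $P$, and $\beta(x,P)=e(P)$ for every leaf $P$ with $x\in I(P)$.

We claim that a journey in a realisation of $\beta$ misses $z_x$ whenever $\beta$ hides $x$ from its trace. Suppose that $z_x\in V(P)$ for a leaf $P=[a,a']$. Then $x\in I(P)$, and $V(P)$ avoids $H$ because $P$ is unmixed. By (R2), the set $V(P)$ lies entirely inside or entirely outside $U_P$. All phases of higher level that contain $P$ are mixed, so their bits for $x$ are $0$. By (R3),
\[
z_x\in U_P\iff\beta(x,P)=1\iff e(P)=1\iff v_{a-1}\notin U_P .
\]
This is a contradiction, since $z_x$ and $v_{a-1}$ both belong to $V(P)$.

\medskip\noindent\emph{Counting traces.}
Let $\mathcal T$ be the set of all traces of journeys of length at most $pm$, over all tables and all realisations. Choose the mixed phases level by level from the top. Each level offers at most $pd$ candidates, so there are at most $2^q$ choices in total. They determine the leaves, and there are at most $2^q$ choices for the bits $e(P)$.

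List the intervals of the leaves in time order as $[a_i,a_i+\ell_i]$. Consecutive intervals intersect, so $|a_{i+1}-a_i|\leq\ell_i+\ell_{i+1}$. The intervals are determined by $a_1$, the differences $a_{i+1}-a_i$ and the numbers $\ell_i$. Padded with zeros, these form an integer vector with $2q$ entries whose absolute values sum to at most $m+2pm+pm\leq4pm$. The number of such vectors is at most
\[
2^{2q}\binom{4pm+2q}{2q}\leq\bigl(2\mathrm e(1+2\kappa/w)\bigr)^{2q}\leq(11\kappa)^{2q}.
\]
Since $2q\leq\frac{m}{2\kappa}\log\kappa$, we obtain
\[
|\mathcal T|\leq(22\kappa)^{2q}\leq\exp\left(\frac m{2\kappa}\,\log\kappa\,\ln(22\kappa)\right).
\]

\medskip\noindent\emph{A random table.}
Choose the bits of $\beta$ independently and uniformly, and fix a trace in $\mathcal T$. Its intervals have total size at most $pm+q\leq2pm$. So at least $m/2$ values of $x$ lie in at most $4p$ of them. Hiding such an $x$ prescribes at most $4p+(w-2)p\leq2wp$ distinct bits, and therefore has probability at least $2^{-2wp}\geq\kappa^{-1/2}$.

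These events are independent for different $x$. The probability that $\beta$ hides nothing from the trace is thus at most $\exp(-m/(2\sqrt\kappa))$. For $\kappa\geq2^{16}$ we have $\log\kappa\,\ln(22\kappa)<\sqrt\kappa$. By the union bound, some table hides a value from every trace in $\mathcal T$. The claim completes the proof.
\end{proof}

\subsection{Lemma \ref{lem:dich}}\label{app:dich}
\begin{proof}
Suppose that (a) fails. Reversing the order of the snapshots in $J$ exchanges the two requirements in (a) and preserves (b). We may therefore assume that each of $B_i,\dots,B_{i'}$ contains a vertex that $x$ does not reach in $J$.

Let $\nu=b(i'-i+1)\geq|V_{[i,i']}|$. By (P1) and Lemma~\ref{lem:reach}, applied inside $V_{[i,i']}$, the target $x$ reaches $B_i\cup B_{i'}$ in the first $\nu$ steps of $J$. Let $I=[i,h]$ if it reaches $B_i$, and $I=[h,i']$ otherwise. By (P2), the corresponding journey meets every bag indexed by $I$.

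Let $F_t$ be the set of vertices of $V_I$ that $x$ reaches using the steps of $J$ up to $t$. After the first $\nu$ steps, take two consecutive windows $J_1,J_2$ of $(C+1)\nu$ steps each. Let $F'\subseteq F''\subseteq F'''$ be the values of $F_t$ just before $J_1$, between the two windows, and at the end of $J_2$. Every bag indexed by $I$ has a vertex in $F'$ and a vertex outside $F'''$. Restricting these bags to $F'''$, or to $V_I\setminus F'$, therefore gives bags of size at most $b-1$.

Call a step $t$ \emph{closed} if no edge of $G_t$ joins $F_{t-1}$ to $V_I\setminus F_{t-1}$. At every other step $F_t$ grows. Hence each of $J_1,J_2$ contains at least $C\nu\geq C|I|$ closed steps. At a closed step, $F_{t-1}$ is a union of components of $G_t[V_I]$. By (P1), the component of any target in $G_t[V_I]$ meets an end bag of $I$. Now let $Y\subseteq X\cap V_I$ be nonempty.

\begin{itemize}
\item \emph{Case 1: $|Y\cap F''|\geq|Y|/2$.} At a closed step $t\in J_2$, the component of each vertex of $Y\cap F''$ lies in $F_{t-1}\subseteq F'''$. These snapshots, induced on $F'''$, form a $(b-1)$-instance with targets $Y\cap F''$.
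\item \emph{Case 2: $|Y\setminus F''|\geq|Y|/2$.} At a closed step $t\in J_1$, the component of each vertex of $Y\setminus F''$ avoids $F_{t-1}\supseteq F'$. These snapshots, induced on $V_I\setminus F'$, form a $(b-1)$-instance with targets $Y\setminus F''$.
\end{itemize}
In both cases, $\mathcal P(b-1,C,\gamma)$ gives a journey that visits at least $\gamma|Y|/2$ vertices of $Y$. The agent waits during the omitted steps. This proves (b).
\end{proof}

\subsection{Lemma \ref{lem:select}}\label{app:select}
\begin{proof}
By symmetry, assume that $I_x=[x,x+r(x)-1]$ for at least $N/24$ elements of $Z$, and discard the others. Order the elements by decreasing scale, breaking ties from left to right. Repeatedly take the first unassigned element $x$, call it a \emph{leader}, and assign all unassigned elements of $I_x$ to a group $Y_x$. The groups are disjoint and nonempty, and they satisfy property 1.

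We bound the sum $\Sigma$ of the scales of the leaders. Suppose that the interval of a leader $x'$ meets that of an earlier leader $x$. Since $x'\notin I_x$, we have $x'<x$ and $x\in I_{x'}$. The tie rule then gives $r(x')<r(x)$. In particular, leaders of equal scale have disjoint intervals. So for a fixed $x$ there is at most one such $x'$ at each smaller scale, and their scales sum to less than $r(x)/2$. The leader intervals that meet no earlier one are disjoint subsets of $[1,2N]$. Hence $\Sigma\leq2N+\Sigma/2$, that is, $\Sigma\leq4N$.

Call a leader $x$ \emph{dense} if $|Y_x|\geq r(x)/192$. The groups of the other leaders contain at most $N/48$ elements in total. So the groups of dense leaders contain at least $N/48$.

Scan the dense leaders by decreasing scale. Put $x$ in $S$ unless $|x-x'|<Dr(x')$ for some $x'$ already in $S$. This ensures property 2. Every element in the group of a dense leader is at distance less than $(D+1)r(x')$ from some $x'\in S$. There are at most $4Dr(x')+1$ integers at such a distance when $D>1$, and more precisely at most $2\lceil Dr(x')\rceil+r(x')-2\leq 4Dr(x')$ that can occur, since groups extend only to the right of their leaders. Therefore
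\[
\frac N{48}\leq4D\sum_{x\in S}r(x)\leq768D\sum_{x\in S}|Y_x|,
\]
which gives property 3.
\end{proof}

\subsection{Lemma \ref{lem:frac}}\label{app:frac}
\begin{proof}
A $1$-instance has no edges, so it has at most two targets. We can take $C_1=1$ and $\gamma_1=1/2$. For $b\geq2$, assume $\mathcal P(b-1,C,\gamma)$ and put
\[
K=4C+6,\qquad D=30K,\qquad C_b=304\,bK,\qquad \gamma_b=\frac{\gamma}{5\cdot10^6\,bK}.
\]
Consider a $b$-instance with $M$ bags, $q_0$ targets and lifetime at least $C_bM$.

\medskip\noindent\emph{Step 1: a path through all the bags.}
Give each target a \emph{home}, which is the index of a bag containing it. Keep one target for each home, so that at least $q_0/b$ remain. Let $h$ be a median home. In each snapshot, the target with home $h$ is joined to $B_1$ or to $B_M$. By symmetry, assume that it is joined to $B_1$ in at least half of the snapshots. Keep only these snapshots, the vertices of $V_{[1,h]}$, and the targets with home in $[1,h]$. Rename $h$ as $M$.

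By (P1), this is again a $b$-instance. It has $q\geq q_0/(2b)$ targets with distinct homes, and lifetime at least $152\,bKM$. By (P2), every snapshot now has a path from $B_1$ to $B_M$.

\medskip\noindent\emph{Step 2: rescaling.}
Let $u=\lceil M/q\rceil\leq2M/q$. Call an index in $[1,M]$ a \emph{post} if it is $1$, $M$, a home, or a multiple of $u$. Number the posts $1,\dots,N$ from left to right, so that $q\leq N\leq2q+2\leq4q$. We identify each target with the number of its post.

A \emph{round} consists of $bu$ time steps. An interval of $r$ posts spans at most $ru$ bags, and hence at most as many vertices as there are steps in $r$ rounds. From now on time is measured in rounds, and $\langle a,a'\rangle$ denotes the rounds $a+1,\dots,a'$.

Let $R$ be the power of $3$ with $N<R\leq3N$. For a target $x$ and a scale $r\in\{1,3,\dots,R\}$, define $t_x=3KR+2x$ and
\[
J^-(x,r)=\langle t_x-3Kr,\ t_x-2Kr\rangle,\qquad J^+(x,r)=\langle t_x+2Kr,\ t_x+3Kr\rangle .
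\]
All these windows lie in the first $6KR+2N\leq19KN$ rounds. They fit in the lifetime, because $19KN\cdot bu\leq152\,bKM$.

\medskip\noindent\emph{Step 3: the scale of a target.}
The posts at distance less than $r$ from $x$ span at most $2ru$ bags. By the choice of $K$, Lemma~\ref{lem:dich} applies to $x$ and these bags in each of $J^-(x,r)$ and $J^+(x,r)$. Say that $x$ is \emph{blocked at scale $r$} if (a) fails in at least one of the two windows. In that case, (b) gives an interval $I$ of posts, equal to $[x,x+r-1]$ or $[x-r+1,x]$, such that:
\begin{description}
\item[(E)] For every nonempty set $Y$ of targets in $I$, some journey in $\langle t_x-3Kr,t_x+3Kr\rangle$ visits at least $\gamma|Y|/2$ of them.
\end{description}

Let $Z$ consist of all targets except the $\lfloor q/3\rfloor$ leftmost and the $\lfloor q/3\rfloor$ rightmost. Then $|Z|\geq q/3\geq N/12$. If some $x\in Z$ is blocked at scale $R$, its interval contains at least $q/3$ targets. By (E), a journey visits at least $\gamma q/6\geq\gamma_bq_0$ targets, and we are done.

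Otherwise, for $x\in Z$, let $r(x)\leq R/3\leq N$ be the largest scale at which $x$ is blocked, and let $I_x$ be the corresponding interval. If $x$ is never blocked, take $r(x)=1$ and $I_x=\{x\}$. Then (E) holds by staying at $x$. In both cases, $x$ is not blocked at any scale above $r(x)$. Apply Lemma~\ref{lem:select} to obtain $S$ and the sets $Y_x$.

\medskip\noindent\emph{Step 4: entering and leaving a local journey.}
Let $x\in S$ and $r=r(x)$. Take the journey given by (E) for $Y_x$, and trim it so that it starts at some $y\in Y_x$ and ends at some $y'\in Y_x$. By property 1 of Lemma~\ref{lem:select}, neither $y$ nor $y'$ is blocked at scale $3r\leq R$. Both are at distance less than $r$ from $x$, so
\[
J^-(y,3r)\subseteq\langle t_x-10Kr,\ t_x-3Kr\rangle,\qquad J^+(y',3r)\subseteq\langle t_x+3Kr,\ t_x+10Kr\rangle .
\]
By (a), there is a bag $\mathrm{In}_x$ all of whose vertices reach $y$ in the first window. There is also a bag $\mathrm{Out}_x$ all of whose vertices are reached from $y'$ in the second. Both bags lie in the span of the posts at distance less than $4r$ from $x$.

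Thus, within $\langle t_x-10Kr,t_x+10Kr\rangle$, an agent can start at \emph{any} vertex of $\mathrm{In}_x$, visit at least $\gamma|Y_x|/2$ vertices of $Y_x$, and finish at \emph{any} vertex of $\mathrm{Out}_x$.

\medskip\noindent\emph{Step 5: concatenation.}
Let $x<x'$ be consecutive elements of $S$, and let $\rho=\max(r(x),r(x'))$. By property 2, we have $x'-x\geq30K\rho$. The number of rounds between their windows from Step 4 is at least
\[
2(x'-x)-20K\rho\geq(x'-x)+10K\rho .
\]
The bags $\mathrm{Out}_x$ and $\mathrm{In}_{x'}$ lie in the span of an interval of at most $(x'-x)+8\rho$ posts. By Step 1 and (P2), every snapshot has a path between these bags that stays inside this span. By Lemma~\ref{lem:reach}, some vertex of $\mathrm{Out}_x$ reaches some vertex of $\mathrm{In}_{x'}$ in the available rounds.

Step 4 allows arbitrary end vertices in these bags, so all the pieces join into one journey. The sets $Y_x$ are disjoint. By property 3, the number of targets visited is at least
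\[
\frac\gamma2\cdot\frac N{40000D}\geq\frac{\gamma\,q_0}{160000\,bD}\geq\gamma_b\,q_0 .\qedhere
\]
\end{proof}

\end{document}
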